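# Optimal tests for elliptical symmetry under heavy tails: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babić, Gelbgras, Hallin and Ley showed that, under finite variance, a single test of elliptical symmetry about a specified center is locally asymptotically optimal against generalized skew-elliptical alternatives, whatever the radial density and the skewing function. We determine how far the moment condition can be relaxed. The dimension is fixed and at least two, the radial law is continuous, and skewing functions are nondecreasing and Lipschitz, with a positive derivative at zero.

A test that is asymptotically maximin on every sphere of local alternatives exists if and only if the radial law is in the domain of attraction of the normal law. Outside this domain none exists, even when all nuisance parameters are known. For regularly varying tails of index between zero and two, every test has worst-case efficiency zero over the skewing functions.

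Infinite variance also has advantages: skewness is detectable faster than at the root-$n$ rate, and an unspecified center costs nothing. A Winsorized version of the unspecified-location test has correct asymptotic size under every continuous radial law. Tuned to the desired power, it attains the optimal detection rate whenever the variance is infinite.

## 1. Introduction

### 1.1. The assumption of finite variance

The generalized skew-elliptical densities [8] on $\mathbb R^d$ considered here are

$$
x\mapsto 2c_{d,f}\,|\Sigma|^{-1/2}f\big(\|\Sigma^{-1/2}(x-\theta)\|\big)\,\Pi\big(\lambda'\Sigma^{-1/2}(x-\theta)\big). \tag{1.1}
$$

They involve a location $\theta$, a scatter matrix $\Sigma$, a radial density $f$, a skewing function $\Pi$ and a skewness parameter $\lambda$. The value $\lambda=0$ gives elliptical symmetry.

Babić, Gelbgras, Hallin and Ley [2] constructed optimal tests of $\lambda=0$. For specified $\theta$, they showed that a Hotelling-type test is optimal for all $f$ and all $\Pi$ at once. For unspecified $\theta$, the best noncentrality parameter is multiplied by $1-d/\mathcal I_{d,f}$, where $\mathcal I_{d,f}$ is the Fisher information for location. Their tests $\phi_f^\ddagger$ attain this bound at a chosen non-Gaussian $f$.

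These results require finite variance. Section 2.1 of [2] regards this as no loss of generality, because the Fisher information for skewness is otherwise infinite. The testing problem remains meaningful, however, and heavy-tailed data are one of the motivations of [2]. We ask for which radial laws an optimal test exists, and what can be achieved for the others.

### 1.2. Earlier work

The following results are closest to ours or supply ideas used below.

(i) Hallin and Ley [10, 11] study the opposite degeneracy of skew-symmetric models, in which the information is singular and rates are slower than root-$n$.

(ii) Asymptotic normality with logarithmically divergent information is classical for location models [13], and Poisson limit experiments are treated in [16]. We use the Poisson representation of extreme observations from [17]. Faster rates under infinite variance are familiar from autoregression [4].

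(iii) Giné, Götze and Mason [9] proved that Student's statistic is asymptotically standard normal exactly for centered laws in the normal domain of attraction. Their theorem concerns the null distribution of one statistic, whereas ours concerns the power of all tests.

(iv) Conditioning on magnitudes under symmetry goes back at least to Efron [6]. The censoring level in Section 4.2 is a fixed-$K$ version of that of Hahn, Kuelbs and Weiner [12].

(v) The mixture argument behind Theorem 3.2(ii) is standard [14]. It reflects the principle that a test has appreciable power in only finitely many orthogonal directions [15].

Recent work treats ellipticity in high dimension [19, 20] and optimal symmetry tests on the torus [18]. We know of no power envelope for (1.1) under infinite variance, and of no converse to the optimality theorem of [2].

### 1.3. Goal and organization of the paper

Write DAN for the domain of attraction of the normal law. There are three regimes. The first row below is due to [2], under its regularity conditions, and the other two are proved here. The rates refer to the Student kernel with $\nu$ degrees of freedom.

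| Radial law | Student case | Rate | Optimal test, $\theta$ specified | Cost of unspecified $\theta$ |
|---|---|---|---|---|
| finite variance | $\nu>2$ | $n^{-1/2}$ | exists | factor $1-d/\mathcal I_{d,f}$ |
| infinite variance, in DAN | $\nu=2$ | $(n\log n)^{-1/2}$ | exists | none |
| outside DAN | $\nu<2$ | $n^{-1/\nu}$ | does not exist | none |

Section 2 gives the assumptions, defines optimality, and finds the detection rate for every radial law. Section 3 contains the main results: the characterization of DAN and the efficiency bound. Section 4 treats an unspecified center, and Section 5 concludes. Proofs are in the appendices.

## 2. Generalized skew-elliptical families without moments

### 2.1. The model

Fix $d\ge2$ and a level $\alpha\in(0,1)$. Let $U$ have the uniform law $\sigma$ on the unit sphere, and let $W$ be its first coordinate. A *radial law* is a continuous distribution $F$ on $(0,\infty)$. Let $\rho\sim F$ be independent of $U$, and write $\bar F=1-F$ and $m(x)=\min(1,x)$. Asymptotic statements are for fixed $F$ unless stated otherwise.

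**Assumption (A).** The function $\Pi:\mathbb R\to[0,1]$ is nondecreasing and Lipschitz, satisfies $\Pi(-x)=1-\Pi(x)$, and has a derivative $\dot\Pi(0)>0$ at zero.

All skewing functions below satisfy (A). The normal, logistic and Student distribution functions are examples. The function $G=2\Pi-1$ is odd, and there are positive constants with

$$
c_\Pi\, m(x)\le G(x)\le C_\Pi\, m(x),\qquad x\ge0. \tag{2.1}
$$

We observe $X_i=\theta+\Sigma^{1/2}Y_i$, $i\le n$. The $Y_i$ are independent, with density $1+G(\lambda'y)$ with respect to the law of $\rho U$. This is model (1.1) when $F$ has a density. It does not cover the skew-$t$ family of [1], whose skewness score is bounded.

Write $\mathrm P_\lambda$ and $\mathrm E_\lambda$ for the corresponding law and expectation, and put $\rho_i=\|Y_i\|$ and $U_i=Y_i/\rho_i$. Since $G$ is odd, the $\rho_i$ have law $F$ for every $\lambda$.

### 2.2. Notation and definitions

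The role of the variance is taken by

$$
h(s)=\mathrm E\,m(s\rho)^2,\qquad s>0.
$$

This continuous function increases from $0$ to $1$. It satisfies $\bar F(1/s)\le h(s)$ and $h(Rs)\le R^2h(s)$ for $R\ge1$. Also, $h(s)/s^2\to\mathrm E\rho^2\in(0,\infty]$ as $s\to0$.

For $n>t$, let $s_n(t)$ solve $nh(s)=t$. A sequence $s_n$ is *local* if $nh(s_n)$ is bounded away from zero and infinity.

We write $F\in\mathrm{DAN}$ if

$$
\bar F(x)/h(1/x)\to0\qquad\text{as }x\to\infty. \tag{2.2}
$$

This is Lévy's classical condition $x^2\bar F(x)=o(\mathrm E[\rho^2;\rho\le x])$.

Suppose for now that $\theta,\Sigma,F,\Pi$ are known. The *power envelope* is

$$
\beta_n(s)=\sup\Big\{\inf_{\|\lambda\|=s}\mathrm E_\lambda\phi:\ \mathrm E_0\phi\le\alpha\Big\}.
$$

Define the likelihood ratio and its spherical average by

$$
L_\lambda=\prod_{i=1}^n\{1+G(\lambda'Y_i)\},\qquad \bar L_s=\int L_{su}\,\sigma(du).
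$$

The Neyman–Pearson test based on $\bar L_s$ is rotation-invariant, so its power is constant on the sphere and equals $\beta_n(s)$. Hence

$$
\beta_n(s)=\min_{q\ge0}\{q\alpha+\mathrm E_0(\bar L_s-q)_+\}. \tag{2.3}
$$

The minimum is attained at the critical value $q_s$, and $q_s\le1/\alpha$ by Markov's inequality.

A sequence of tests $\phi_n$ *attains the envelope along $s_n$* if

$$
\limsup_n\mathrm E_0\phi_n\le\alpha,\qquad
\limsup_n\Big\{\beta_n(s_n)-\inf_{\|\lambda\|=s_n}\mathrm E_\lambda\phi_n\Big\}\le0 .
$$

It is *optimal at $(F,\Pi)$* if it does so along every local sequence. This is the property that the chi-square test has in a Gaussian shift experiment, and that Theorem 3.1 of [2] provides under finite variance.

### 2.3. Contiguity rates

**Theorem 2.1.** *Let $F$ be a radial law and let (A) hold. Put $t=nh(s)$ and $A_\Pi=4d^2/c_\Pi^2$. For all $n$ and all $\lambda$ with $\|\lambda\|=s$:*

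*(i) $\mathrm E_0L_\lambda^2\le e^{C_\Pi^2t}$, so that $\beta_n(s)\le\alpha+(e^{C_\Pi^2t}-1)^{1/2}$;*

*(ii) there is an event $D$, not depending on the direction of $\lambda$, with $\mathrm P_0(D)\le A_\Pi/t$ and $\mathrm P_\lambda(D^c)\le A_\Pi/t$. In particular, $\beta_n(s)\ge1-A_\Pi/t$ when $t\ge A_\Pi/\alpha$.*

The proof is in Appendix A. Detection thus becomes possible when $nh(s)$ is of order one, which gives the rates in Section 1.3. By (i), the likelihood ratios along a local sequence are uniformly integrable, and the alternatives are contiguous to the null, uniformly in direction.

## 3. Existence of optimal tests: specified $\theta$

In this section $\theta$ and $\Sigma$ are known, which strengthens the negative results.

### 3.1. A necessary and sufficient condition

Let $\phi_H$ reject when

$$
Q=d\,\Big\|\sum_iY_i\Big\|^2\Big/\sum_i\rho_i^2
$$

exceeds the quantile $\chi^2_{d;1-\alpha}$. This is the specified-location test of [2], with known shape and estimated scale.

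Say that $\phi_n$ has *stable level* if its null rejection probability has upper limit at most $\alpha$ under every sequence of radial laws $F_n$ with $F_n^{\otimes n}$ contiguous to $F^{\otimes n}$. This is a weak form of validity under an unspecified radial law.

**Theorem 3.1.** *Let $d\ge2$ and let $F$ be a radial law. The following are equivalent.*

*(a) $F\in\mathrm{DAN}$.*

*(b) The test $\phi_H$ is optimal at $(F,\Pi)$ for every $\Pi$ satisfying (A).*

*(c) For some $\Pi$ satisfying (A), there is a sequence of tests that is optimal at $(F,\Pi)$.*

*If $\alpha<e^{-2}\approx0.135$, they are also equivalent to:*

*(d) For some $\Pi$ satisfying (A), every local sequence admits a sequence of tests with stable level that attains the envelope along it.*

*Under (a), if $nh(s_n)\to t\in(0,\infty)$, then $\beta_n(s_n)$ converges to the probability that a $\chi^2_d$ variable with noncentrality $4\dot\Pi(0)^2t/d$ exceeds $\chi^2_{d;1-\alpha}$.*

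The proof is in Appendix B. Outside DAN there are two separate obstructions. By (c), a test that knows $F$ and $\Pi$ must still choose which size of skewness to be optimal against. By (d), even a test aimed at a single size cannot in general be both optimal and valid for nearby radial laws.

Both obstructions come from samples containing two extreme observations. If these point in roughly opposite directions, the best test against small skewness accepts. The best test against larger skewness may reject on the evidence of the other observations.

The boundary is not a moment condition. The Student kernel with two degrees of freedom has infinite variance and is in DAN. On the other hand, spread mass proportional to $2^jx_j^{-2}$ uniformly over $[x_j,2x_j]$, where $x_j=2^{2^j}$ and $j\ge1$. This law has all moments of order below two, and violates (2.2) along $x_j$.

### 3.2. Asymptotic efficiencies under regularly varying tails

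For the usual heavy-tailed laws, the envelope has an explicit limit, and the loss from not knowing $\Pi$ is unbounded. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, independent of a sequence of independent uniform directions $U_i$.

**Theorem 3.2.** *Let $\bar F$ be regularly varying with index $-\nu$, where $0<\nu<2$.*

*(i) Let (A) hold and let $n\bar F(r_n)\to1$. For every $\tau>0$,*

$$
\beta_n(\tau/r_n)\to\min_{q\ge0}\{q\alpha+\mathrm E(\bar L-q)_+\},\qquad
\bar L=\int\prod_{i\ge1}\big\{1+G(\tau\Gamma_i^{-1/\nu}u'U_i)\big\}\,\sigma(du),
$$

*where the product is an $L^2$ limit.*

*(ii) For every $\varepsilon\in(0,1)$, there are skewing functions $\Pi_1,\dots,\Pi_B$, each the distribution function of a mixture of two centered normal laws, and local sequences $s_{n,1},\dots,s_{n,B}$, with the following properties. For each $b$, the envelope for $\Pi_b$ based on only $\lfloor\varepsilon n\rfloor$ observations satisfies*

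$$
\liminf_n\beta_{\lfloor\varepsilon n\rfloor}(s_{n,b})\ge1-\varepsilon .
$$

*Yet for every unit vector $u$ and every sequence of tests based on all $n$ observations,*

$$
\limsup_n\Big\{\min_{b\le B}\mathrm E_{s_{n,b}u,\,\Pi_b}\phi_n-\mathrm E_0\phi_n\Big\}\le\varepsilon .
$$

The proof is in Appendix B. Part (ii) is the sense in which every test has worst-case efficiency zero. For the Student kernel with $\nu\ge2$, one test is fully efficient for all skewing functions. For any $\nu<2$, no test can guarantee a positive fraction of that efficiency.

For $\nu<1$, the test $\phi_H$ is even inconsistent, provided $\chi^2_{d;1-\alpha}>d$. Indeed, $Q\le d(\sum\rho_i/\max\rho_i)^2$. Whatever $\lambda$, the ratio converges in law to $\sum_i(\Gamma_1/\Gamma_i)^{1/\nu}$ [17], which is arbitrarily close to one with positive probability.

## 4. Optimal tests: unspecified $\theta$

**Assumption (B).** The estimators $\hat\theta$ and $\hat\Sigma$ are affine-equivariant and root-$n$ consistent under $\mathrm P_0$.

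The pair $(\Sigma,F)$ is identified only up to scale, and we choose the scale for which $\hat\Sigma$ is consistent. The Student M-estimators with more than one degree of freedom satisfy (B) without moment conditions [5]. Put

$$
\hat Y_i=\hat\Sigma^{-1/2}(X_i-\hat\theta),\qquad\hat\rho_i=\|\hat Y_i\|,\qquad\hat U_i=\hat Y_i/\hat\rho_i .
$$

### 4.1. Parametric tests

**Theorem 4.1.** *Let $\mathrm E\rho^2=\infty$ and let (A) and (B) hold. For every local sequence $s_n$, there is an affine-invariant test, depending on $F,\Pi,s_n$ but not on $\theta,\Sigma$, that has exact level $\alpha$ and attains the envelope along $s_n$.*

The proof is in Appendix C. The envelope here is still the one for known $\theta$ and $\Sigma$, so the cost of location found in [2] disappears. Information about skewness now comes from observations so large that a root-$n$ error in the center does not affect them.

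### 4.2. Semiparametric tests

Fix $\nu_0>0$ and an integer $K\ge2$. Take the Student-type score $\varphi(r)=r/(\nu_0+r^2)$, and put

$$
\zeta(r)=\varphi'(r)+\frac{d-1}{r}\varphi(r)=\frac{d\nu_0+(d-2)r^2}{(\nu_0+r^2)^2},
\qquad \hat J=\frac1n\sum_i\zeta(\hat\rho_i).
$$

For $n>K+1$, let $\hat a$ solve $\sum_im(\hat\rho_i/\hat a)^2=K$, and define

$$
v_i=\min(\hat\rho_i,\hat a)-\frac d{\hat J}\varphi(\hat\rho_i),\qquad
Q_K=d\,\Big\|\sum_iv_i\hat U_i\Big\|^2\Big/\sum_iv_i^2 .
$$

The test $\phi_K$ rejects when $Q_K$ exceeds the $(1-\alpha)$-quantile of the same expression with the $v_i$ held fixed and the $\hat U_i$ replaced by independent uniform directions. It is affine-invariant.

Replacing $\min(\hat\rho_i,\hat a)$ by $\hat\rho_i$, and the critical value by $\chi^2_{d;1-\alpha}$, gives the test of [2, Section 4.2] with score $\varphi$. We denote that test by $\phi^\ddagger$.

**Theorem 4.2.** *Let $F$ be a radial law and let (A) and (B) hold.*

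*(i) The test $\phi_K$ has asymptotic size $\alpha$.*

*(ii) If $F\in\mathrm{DAN}$, then $\phi_K-\phi^\ddagger\to0$ in probability under the null and under local alternatives. If moreover $\mathrm E\rho^2=\infty$, both tests are optimal at $(F,\Pi)$.*

*(iii) If $\mathrm E\rho^2=\infty$, then for all $t\ge t_0(K,\Pi,d)$,*

$$
\liminf_n\inf_{\|\lambda\|=s_n(t)}\mathrm E_\lambda\phi_K\ge1-C/K,
$$

*where $C$ depends only on $d$, $\alpha$ and $\Pi(\infty)$.*

The proof is in Appendix C. By (iii), any prescribed power below one is reached at the rate of Theorem 2.1, with a single $K$ serving all infinite-variance radial laws and all distribution functions $\Pi$ satisfying (A). The threshold $t_0$ depends on $\Pi$.

## 5. Conclusion

The optimality theory of [2] extends from finite variance to the domain of attraction of the normal law, and no further. Beyond that domain, the optimal detection rate is still attainable with center, scatter and radial law unspecified, but no test attains the power envelope at all radii. We have not determined the best worst-case efficiency for laws outside DAN that are not covered by Theorem 3.2.

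## References

1. Azzalini, A. and Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. *J. R. Stat. Soc. B* **65**, 367–389.
2. Babić, S., Gelbgras, L., Hallin, M. and Ley, C. (2019). Optimal tests for elliptical symmetry: specified and unspecified location. arXiv:1911.08171.
3. Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.
4. Davis, R. A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. *Stochastic Process. Appl.* **40**, 145–180.
5. Dudley, R. M., Sidenko, S. and Wang, Z. (2009). Differentiability of $t$-functionals of location and scatter. *Ann. Statist.* **37**, 939–960.
6. Efron, B. (1969). Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.* **64**, 1278–1302.
7. Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
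8. Genton, M. G. and Loperfido, N. (2005). Generalized skew-elliptical distributions and their quadratic forms. *Ann. Inst. Statist. Math.* **57**, 389–401.
9. Giné, E., Götze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *Ann. Probab.* **25**, 1514–1531.
10. Hallin, M. and Ley, C. (2012). Skew-symmetric distributions and Fisher information: a tale of two densities. *Bernoulli* **18**, 747–763.
11. Hallin, M. and Ley, C. (2014). Skew-symmetric distributions and Fisher information: the double sin of the skew-normal. *Bernoulli* **20**, 1432–1453.
12. Hahn, M. G., Kuelbs, J. and Weiner, D. C. (1990). The asymptotic joint distribution of self-normalized censored sums and sums of squares. *Ann. Probab.* **18**, 1284–1341.
13. Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.
14. Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.
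15. Janssen, A. (2000). Global power functions of goodness of fit tests. *Ann. Statist.* **28**, 239–253.
16. Janssen, A., Milbrodt, H. and Strasser, H. (1985). *Infinitely Divisible Statistical Experiments*. Springer.
17. LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable distribution via order statistics. *Ann. Probab.* **9**, 624–632.
18. Ley, C. and Loizidou, S. (2026). Arctan-skewing: a new skewing scheme on the hypertorus. arXiv:2610.13310.
19. Wu, W., Yang, B., Deng, M. and Guo, X. (2026). A new test for high-dimensional elliptical distributions. arXiv:2607.11304.
20. Zhang, H. and Feng, L. (2026). High-dimensional tests for elliptical models via radial–directional dependence. arXiv:2605.03592.

## Appendix A: Proof of Theorem 2.1

(i) Since $G$ is odd, (2.1) gives

$$
\mathrm E_0L_\lambda^2=\{1+\mathrm E_0G(\lambda'Y_1)^2\}^n\le e^{C_\Pi^2t}.
$$

The bound on $\beta_n$ follows from the Cauchy–Schwarz inequality.

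(ii) Put $g(x)=\mathrm E[WG(xW)]$. This function is nondecreasing. Since $m(x|W|)\ge|W|m(x)$ and $\mathrm EW^2=1/d$,

$$
g(x)\ge c_\Pi m(x)/d. \tag{A.1}
$$

Under $\mathrm P_{su}$, the directions are independent given the radii, and $\mathrm E_{su}[u'U_i\mid\rho_i]=g(s\rho_i)$.

Let $S=\sum_im(s\rho_i)U_i$. Then $\mathrm E_0\|S\|^2=t$. Under $\mathrm P_{su}$, the variable $u'S$ has mean at least $c_\Pi t/d$ and variance at most $t$. Apply Chebyshev's inequality to $D=\{\|S\|>c_\Pi t/(2d)\}$. ∎

## Appendix B: Proofs of Theorems 3.1 and 3.2

### Proof of Theorem 3.1: sufficiency

Assume (a). Passing to subsequences, let $s=s_n$ satisfy $nh(s)\to t\in(0,\infty)$. We work under $\mathrm P_0$.

For $\delta\in(0,1)$, condition (2.2) gives $n\bar F(\delta/s)=o(nh(s/\delta))=o(1)$. The sum $\sum m(s\rho_i)^2$ has mean $nh(s)$ and variance at most $\delta^2nh(s)+n\bar F(\delta/s)$. Therefore, in probability,

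$$
\max_is\rho_i\to0,\qquad s^2\sum_i\rho_i^2\to t. \tag{B.1}
$$

Condition on the radii. Lindeberg's theorem shows that $\Delta=s\sum Y_i$ converges in law to $N(0,tI_d/d)$. Chebyshev's inequality gives $\sum(su'Y_i)^2\to t/d$. Also, $Q=d\|\Delta\|^2/t+o_{\mathrm P}(1)$.

Write $G(x)=\gamma x+xr(x)$, where $\gamma=2\dot\Pi(0)$, $r$ is even, and $r(x)\to0$ as $x\to0$. Given the radii, $\sum su'Y_i\,r(su'Y_i)$ is centered, and its variance tends to zero by (B.1). Expanding the logarithm yields

$$
L_{su}-\Lambda_u=o_{\mathrm P}(1),\qquad\Lambda_u=\exp\{\gamma u'\Delta-\gamma^2t/(2d)\}.
$$

For fixed $M$, Theorem 2.1(i) implies $\mathrm E_0[|L_{su}-\Lambda_u|;\|\Delta\|\le M]\to0$. This expectation does not depend on $u$. Hence $\bar L_s=\int\Lambda_u\,\sigma(du)+o_{\mathrm P}(1)$.

The integral is a continuous, strictly increasing function of $\|\Delta\|$. By (2.3) and uniform integrability, both $\beta_n(s)$ and $\mathrm E_0\phi_H\bar L_s$ converge to the power of the chi-square test in the Gaussian experiment $N(\gamma tu/d,tI_d/d)$. Its noncentrality is $\gamma^2t/d$. Since $\phi_H$ is rotation-invariant, this proves (b), and hence (c).

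Statement (B.1) persists under contiguous radial laws, and so does the conditional central limit theorem. Thus $\phi_H$ has stable level, which proves (d).

### Proof of Theorem 3.1: necessity

For every test $\phi$, formula (2.3) and the bound $\inf_{\|\lambda\|=s}\mathrm E_\lambda\phi\le\mathrm E_0\phi\bar L_s$ give

$$
\beta_n(s)-\inf_{\|\lambda\|=s}\mathrm E_\lambda\phi\ \ge\
\mathrm E_0\big[(1-\phi)(\bar L_s-q_s)_++\phi\,(q_s-\bar L_s)_+\big]+q_s(\alpha-\mathrm E_0\phi). \tag{B.2}
$$

So a test attaining the envelope must agree with the Neyman–Pearson test wherever $\bar L_s$ is bounded away from $q_s$.

The effect of two extreme observations is described by

$$
k(y_1,y_2)=\int G(su'y_1)G(su'y_2)\,\sigma(du).
$$

**Lemma B.1.** *For $z\in(0,1)$ there is $\kappa(z)>0$, depending only on $z,\Pi,d$, with the following property. If $y_1,y_2$ have norms at least $1/s$ and make an angle $\vartheta$, then $k(y_1,y_2)\ge\kappa(z)$ when $\cos\vartheta\ge z$, and $k(y_1,y_2)\le-\kappa(z)$ when $\cos\vartheta\le-z$.*

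*Proof.* Since $k$ is odd in $y_2$, we may assume $\cos\vartheta\ge z$. Put $r_i=s\|y_i\|\ge1$. In suitable coordinates, the symmetries $u\mapsto-u$ and $u_2\mapsto-u_2$ give

$$
k=\int_{u_1>0}G(r_1u_1)\big\{G(r_2(u_1\cos\vartheta+u_2\sin\vartheta))+G(r_2(u_1\cos\vartheta-u_2\sin\vartheta))\big\}\,\sigma(du).
$$

The expression in braces is nonnegative because $G$ is odd and nondecreasing. Where $|u_2|\le zu_1/2$, it is at least $2G(zu_1/2)$. Take

$$
\kappa(z)=2\int_{|u_2|\le zu_1/2}G(u_1)G(zu_1/2)\,\sigma(du).\qquad∎
$$

**A common construction.** Suppose $F\notin\mathrm{DAN}$, and fix any $\Pi$ satisfying (A). There are $c_0>0$ and $x_j\to\infty$ such that $p_j:=\bar F(x_j)\ge c_0h(1/x_j)$.

For a small $t>0$, chosen below, put $n=\lceil t/p_j\rceil$ and $s=1/x_j$. We pass to a subsequence on which $n$ is strictly increasing. Then $np_j\to t$, and $t\le nh(s)\le2t/c_0$ for large $j$. Thus these radii form part of a local sequence.

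Call $Y_i$ *extreme* if $\rho_i>x_j$. Put

$$
L^-_\lambda=\prod_{i\ge3}\{1+G(\lambda'Y_i)\},\qquad Z=\int|L^-_{su}-1|\,\sigma(du).
$$

The product of the two omitted factors lies in $[0,4]$, and its $\sigma$-integral is $1+k(Y_1,Y_2)$. Hence

$$
|\bar L_s-1-k(Y_1,Y_2)|\le4Z .
$$

By Theorem 2.1(i), both $\mathrm E_0Z$ and $\mathrm E_0|\bar L_s-1|$ are at most $\epsilon(t)=(e^{2C_\Pi^2t/c_0}-1)^{1/2}$. Since $q_s$ is a $(1-\alpha)$-quantile of $\bar L_s$, we also have $|q_s-1|\le\epsilon(t)/\min(\alpha,1-\alpha)$.

Given $\kappa>0$, let $\mathcal R$ be the event that $Z\le\kappa/16$ and none of $Y_3,\dots,Y_n$ is extreme. It is independent of $(Y_1,Y_2)$. For all sufficiently small $t$ and then all large $j$,

$$
\mathrm P_0(\mathcal R^c)\le t+16\epsilon(t)/\kappa,\qquad
|\bar L_s-q_s-k(Y_1,Y_2)|\le\kappa/2\ \text{ on }\mathcal R. \tag{B.3}
$$

The probability bound tends to zero with $t$.

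**Failure of (c).** Take $\kappa=\kappa(1/2)$ and set

$$
M=12(1+1/\alpha),\qquad t'=2(1+M)A_\Pi,\qquad\eta=e^{-C_\Pi^2t'}/4 .
$$

Define a second local sequence $s'$ by $(n-2)h(s')=t'$.

For a set $\mathcal C$ of directions with $\sigma(\mathcal C)>0$, let $L_{\mathcal C}$ be the average of $L^-_{s'u}$ over $u\in\mathcal C$. It is the density of a mixture $\mathrm P_{\mathcal C}$ of alternatives. With $D$ from Theorem 2.1(ii), applied to $Y_3,\dots,Y_n$,

$$
\mathrm P_{\mathcal C}(L_{\mathcal C}<M)\le\mathrm P_{\mathcal C}(D^c)+M\,\mathrm P_0(D)\le1/2 .
$$

Since $\mathrm E_0L_{\mathcal C}^2\le e^{C_\Pi^2t'}$, the Cauchy–Schwarz inequality gives

$$
\mathrm P_0(L_{\mathcal C}\ge M)\ge\eta. \tag{B.4}
$$

The constant $\eta$ depends on neither $\mathcal C$ nor $t$. Now choose $t$ so small that (B.3) holds with $\mathrm P_0(\mathcal R^c)\le\eta/2$.

Suppose that $Y_1,Y_2$ are extreme and make an angle $\vartheta\in[2\pi/3,5\pi/6]$. This has probability $p_j^2c_d$, where $c_d>0$ depends only on $d$. Take

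$$
\mathcal C=\{u:u'Y_1>0,\ u'Y_2>0\}.
$$

Then $\sigma(\mathcal C)=(\pi-\vartheta)/(2\pi)\ge1/12$. On $\mathcal C$, the first two likelihood factors are at least one, so $\bar L_{s'}\ge L_{\mathcal C}/12$.

Given $Y_1,Y_2$, the event $\mathcal R\cap\{L_{\mathcal C}\ge M\}$ has probability at least $\eta/2$, by (B.4). By Lemma B.1, (B.3) and $q_{s'}\le1/\alpha$, it implies

$$
\mathcal E=\{\bar L_s\le q_s-\kappa/2,\ \ \bar L_{s'}\ge q_{s'}+1\}.
$$

The event $\mathcal E$ is symmetric in the observations. Different choices of the two extreme indices give disjoint events, so

$$
\mathrm P_0(\mathcal E)\ge\binom n2p_j^2c_d\,\eta/2\ \longrightarrow\ t^2c_d\,\eta/4>0 .
$$

Add (B.2) at $s$ and at $s'$. For every sequence of tests of asymptotic level $\alpha$, the two losses of power sum to at least $\min(\kappa/2,1)\mathrm P_0(\mathcal E)-o(1)$. No such sequence is optimal.

**Failure of (d).** Since $\alpha<e^{-2}$, there is $z\in(0,1)$ with $2e^{-2}\mathrm P(W\ge z)>\alpha$. Take $\kappa=\kappa(z)$. Choose $t$ so small that (B.3) holds and

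$$
2e^{-2}\,\mathrm P(W\ge z)\,\{1-t-16\epsilon(t)/\kappa\}>\alpha. \tag{B.5}
$$

Let $N$ count the extreme observations, and put $\mathcal E'=\{N=2,\ \bar L_s\ge q_s+\kappa/2\}$. Lemma B.1 and (B.3) give

$$
\mathrm P_0(\mathcal E'\mid N=2)\ge\mathrm P(W\ge z)\,\mathrm P_0(\mathcal R).
$$

Along the subsequence, define

$$
F_n=\frac2n\,F(\cdot\mid\rho>x_j)+\Big(1-\frac2n\Big)F(\cdot\mid\rho\le x_j),
$$

and put $F_n=F$ for other $n$. Under $F_n$, the count $N$ converges to a Poisson variable with mean $2$. The conditional law of the sample given $N$ is the same as under $F$. The likelihood ratio of $F_n^{\otimes n}$ to $F^{\otimes n}$ is uniformly bounded on each set $\{N\le N_0\}$, so the sequence is contiguous.

If $\phi_n$ attains the envelope along $s$, then (B.2) gives $\mathrm E_0[1-\phi_n;\mathcal E']\to0$. By contiguity, the same holds under $F_n$. Along the subsequence, the null rejection probability under $F_n$ therefore has lower limit at least the left side of (B.5). The level is not stable. ∎

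### Proof of Theorem 3.2

Karamata's theorem [3] gives

$$
\mathrm E[\rho^2;\rho\le x]\sim\frac{\nu}{2-\nu}x^2\bar F(x).
$$

Hence $h(s)\sim2\bar F(1/s)/(2-\nu)$ and $h(Rs)/h(s)\to R^\nu$ as $s\to0$.

(i) The sequence $s=\tau/r_n$ is local. Let $L_{su}^\delta$ retain only the factors with $s\rho_i>\delta$. Since $G$ is odd, $\mathrm E_0L_{su}L_{su}^\delta=\mathrm E_0(L_{su}^\delta)^2$. Therefore

$$
\mathrm E_0(L_{su}-L^\delta_{su})^2\le e^{C_\Pi^2nh(s)}\,C_\Pi^2\,n\,\mathrm E[s^2\rho^2;s\rho\le\delta],
$$

and the upper limit of the right side is $O(\delta^{2-\nu})$. The same calculation for the Poisson process shows that its truncated products converge in $L^2$, uniformly in $u$, as $\delta\to0$.

For fixed $\delta$, the points $\rho_i/r_n$ exceeding $\delta/\tau$ converge in law to the points $\Gamma_i^{-1/\nu}$ exceeding $\delta/\tau$. Their directions are independent and uniform. Letting $n\to\infty$ and then $\delta\to0$ shows that $\bar L_s$ converges in law to $\bar L$. Now use (2.3) and uniform integrability.

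(ii) Let $\Phi$ be the standard normal distribution function. It satisfies (2.1) with $C_\Phi=1$. We choose $T,B,R,\delta$ in that order, with $R>1$, and set

$$
\pi_b=R^{-b\nu/2},\qquad\Pi_b(x)=\pi_b\Phi(x)+(1-\pi_b)\Phi(\delta x),\qquad s_{n,b}=R^bs_n(T).
$$

Then $n\pi_b^2h(s_{n,b})\to T$, and we may take $c_{\Pi_b}=\pi_bc_\Phi$. Choose $T$ with $4d^2/(c_\Phi^2\varepsilon T)<\min(\alpha,\varepsilon)$. Theorem 2.1(ii) then proves the first assertion, whatever $B,R,\delta$.

For the second, put $g_b(y)=2\Pi_b(s_{n,b}u'y)-1$. Then

$$
|g_b(\rho U)|\le\pi_b\,m(s_{n,b}\rho)+m(\delta s_{n,b}\rho). \tag{B.6}
$$

For $V\ge1$, split according to whether $\sqrt V s\rho\le1$, and apply Cauchy–Schwarz to each part:

$$
\mathrm E[m(s\rho)m(Vs\rho)]\le V^{-1/2}\{h(\sqrt Vs)h(Vs)\}^{1/2}+\{h(s)h(\sqrt Vs)\}^{1/2}.
$$

For $b<b'$, take $s=s_{n,b}$ and $V=R^{b'-b}$. This gives

$$
\limsup_n\,n\pi_b\pi_{b'}\,\mathrm E[m(s_{n,b}\rho)m(s_{n,b'}\rho)]\le T\big(R^{-(2-\nu)/4}+R^{-\nu/4}\big).
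$$

The last term in (B.6) satisfies $n\,\mathrm E\,m(\delta s_{n,b}\rho)^2\to\delta^\nu R^{b\nu}T$.

Choose $B\ge2e^{2T}/\varepsilon^2$. Then choose $R$ large and $\delta$ small, so that for all large $n$,

$$
n\mathrm E_0g_b^2\le2T,\qquad n|\mathrm E_0g_bg_{b'}|\le\log(1+\varepsilon^2/2)\quad(b\ne b').
$$

The likelihood ratio $L$ of the uniform mixture of the $B$ alternatives satisfies

$$
\mathrm E_0L^2=B^{-2}\sum_{b,b'}(1+\mathrm E_0g_bg_{b'})^n\le e^{2T}/B+1+\varepsilon^2/2\le1+\varepsilon^2 .
$$

Thus $\mathrm E_0\phi_nL-\mathrm E_0\phi_n\le\varepsilon$ for every test. ∎

## Appendix C: Proofs of Theorems 4.1 and 4.2

Rotation-invariant functions of $(\hat Y_1,\dots,\hat Y_n)$ are affine-invariant, so we may take $\theta=0$ and $\Sigma=I_d$. We work under $\mathrm P_0$ unless stated otherwise. By (B),

$$
\|\hat Y_i-Y_i\|\le\eta_n(1+\rho_i)\quad\text{for all }i,\qquad\eta_n=O_{\mathrm P}(n^{-1/2}). \tag{C.1}
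$$

Put $\omega(\delta)=\sup_y\mathrm P(|W-y|\le\delta)$. Since $d\ge2$, we have $\omega(\delta)\to0$ as $\delta\to0$.

### Proof of Theorem 4.1

Write $s=s_n$. Since $h(s)/s^2\to\infty$, we have $\sqrt n\,s\to0$. For every $x$,

$$
\sqrt n\,\mathrm E\,m(s\rho)\le\sqrt n\,sx+\{nh(s)\bar F(x)\}^{1/2}.
$$

Letting $n\to\infty$ and then $x\to\infty$ shows that $\sqrt n\,\mathrm E\,m(s\rho)\to0$.

Let $\hat L$ be $\bar L_s$ computed from the $\hat Y_i$. Fix $M$, put $\eta=M/\sqrt n$, and define

$$
e_i(u)=G\big(su'Y_i+s\eta(1+\rho_i)\big)-G\big(su'Y_i-s\eta(1+\rho_i)\big).
$$

On $\{\eta_n\le\eta\}$, estimation changes the $i$th likelihood factor by at most $e_i(u)$. Expanding the product gives

$$
\mathrm E_0[|\hat L-\bar L_s|;\eta_n\le\eta]\le\{1+\mathrm E_0e_1(u)\}^n-1,
$$

where the right side does not depend on $u$.

On $\{s\rho_1\le1\}$, use the Lipschitz constant $\ell$ of $G$. On $\{s\rho_1>1\}$, for large $n$,

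$$
e_1(u)\le G(s\rho_1(u'U_1+2\eta))-G(s\rho_1(u'U_1-2\eta)).
$$

Since $G$ has total variation at most $2$, Fubini's theorem bounds the conditional mean of this difference by $2\omega(2\eta)$. Hence

$$
n\mathrm E_0e_1(u)\le2\ell M\sqrt n\,\{s+\mathrm E\,m(s\rho)\}+2nh(s)\,\omega(2\eta)\to0 .
$$

As $M$ is arbitrary, $\hat L-\bar L_s=o_{\mathrm P}(1)$.

Let $\hat\phi$ be the exact level-$\alpha$ test rejecting for large $\hat L$, randomized at the critical value if necessary. The null law of $\hat L$ does not depend on $\theta,\Sigma$. For every $M'$, this test maximizes $\mathrm E_0[\phi\min(\hat L,M')]$ among level-$\alpha$ tests. Compare it with the Neyman–Pearson test and use the uniform integrability of $\bar L_s$. This yields $\mathrm E_0\hat\phi\bar L_s\ge\beta_n(s)-o(1)$. By invariance, the left side is the power at every point of the sphere. ∎

### Proof of Theorem 4.2

We first record the continuity needed for conditional critical values. For a weight vector $w$, let $H_w$ be the distribution function of $\|\sum w_iU_i\|^2$, with independent uniform directions.

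**Lemma C.1.** *The functions $H_w$, with $n$ arbitrary, $w\in[0,1]^n$ and $\sum w_i^2=K\ge2$, are uniformly equicontinuous.*

*Proof.* Split the indices into two groups, each with $\sum w_i^2\ge1/2$, and let $S_1,S_2$ be the corresponding sums.

If a group has a weight exceeding $\sqrt\delta$, conditioning on its other terms gives $\mathrm P(\|S_l\|\le\delta)\le\omega(\sqrt\delta)$. Otherwise, the Berry–Esseen inequality [7], applied to one coordinate, bounds this probability by a constant times $\sqrt\delta$.

By sphericity, $\|S_1+S_2\|^2$ has the law of $\|S_1\|^2+\|S_2\|^2+2\|S_1\|\|S_2\|W$, with $W$ independent of the norms. Any interval of length $\delta^3$ therefore has probability at most $\sum_l\mathrm P(\|S_l\|\le\delta)+\omega(\delta)$. This tends to zero uniformly in $w$. ∎

Put $\psi(y)=y/(\nu_0+\|y\|^2)$. The functions $\psi$, $(1+\|y\|)D\psi$ and $(1+\|y\|)^2D^2\psi$ are bounded. Moreover, $D\psi$ is even and has trace $\zeta(\|y\|)$. Taylor's formula and (C.1) give, for every $F$,

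$$
\hat J\to J:=\mathrm E\zeta(\rho)>0,\qquad
\sum_i\psi(\hat Y_i)=\sum_i\psi(Y_i)-n\frac Jd\hat\theta+O_{\mathrm P}(1)=O_{\mathrm P}(\sqrt n). \tag{C.2}
$$

Here the first-order term in $\hat\Sigma^{-1/2}-I_d$ is $O_{\mathrm P}(1)$, because it multiplies a sum of bounded odd functions of the $Y_i$.

**Step 1: removing the estimators when $\mathrm E\rho^2=\infty$.** Let $a$ solve $\sum m(\rho_i/a)^2=K$, and put $w_i=m(\rho_i/a)$. For fixed $M$ and $x$, and large $n$,

$$
\sum_im\big(\rho_i/(M\sqrt n)\big)^2\ge\frac1{M^2n}\sum_i\min(\rho_i,x)^2 .
$$

The limit of the right side exceeds $K$ when $x$ is large. Hence $a/\sqrt n\to\infty$ in probability. Also,

$$
\sum_i w_i\le nx/a+\big(K\,\#\{i:\rho_i>x\}\big)^{1/2}
$$

for every $x$, so $\sum w_i=o_{\mathrm P}(\sqrt n)$.

With the radii in decreasing order, $\sum_i\min(a^2,\rho_i^2)=\min_j\{ja^2+\sum_{i>j}\rho_{(i)}^2\}$. Therefore

$$
a^2=\min_{0\le j<K}\frac1{K-j}\sum_{i>j}\rho_{(i)}^2 ,
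$$

and the same formula holds for $\hat a$. Minkowski's inequality and (C.1) give $|\hat a-a|\le\eta_n(a+\sqrt n)$. Thus $\hat a/a=1+O_{\mathrm P}(n^{-1/2})$.

The map $\Psi(y)=y/\max(1,\|y\|)$ satisfies $\|\Psi(\tilde y)-\Psi(y)\|\le2\|\tilde y-y\|/\max(1,\|y\|)$. It follows that

$$
\sum_i\|\Psi(\hat Y_i/\hat a)-w_iU_i\|=O_{\mathrm P}(n^{-1/2})\Big(\frac na+\sum_iw_i\Big)=o_{\mathrm P}(1).
$$

By (C.2) and the boundedness of $\varphi$, the correction term in $v_i$ is negligible after division by $\hat a$. Hence

$$
\sum_i\frac{v_i}{\hat a}\hat U_i=\sum_iw_iU_i+o_{\mathrm P}(1),\qquad
\sum_i\Big(\frac{v_i}{\hat a}-w_i\Big)^2=o_{\mathrm P}(1). \tag{C.3}
$$

For fixed weights, $\mathrm E\|\sum(w_i-w_i')U_i\|^2=\sum(w_i-w_i')^2$. Lemma C.1 and (C.3) therefore show that the conditional $p$-value of $\phi_K$ equals

$$
1-H_w\Big(\Big\|\sum_iw_iU_i\Big\|^2\Big)+o_{\mathrm P}(1).
$$

The leading term is exactly uniform under the null. This proves (i) for infinite variance. It also shows that $\phi_K$ is equivalent, under the null and under local alternatives, to the exact conditional test $\phi_K^0$ based on $\|\sum w_iU_i\|$.

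**Step 2: the case $F\in\mathrm{DAN}$.** By (B.1) and (C.1), $\max\hat\rho_i^2/\sum\hat\rho_i^2\to0$. With probability tending to one, $\hat a^2=\sum\hat\rho_i^2/K\ge\max\hat\rho_i^2$. On that event no distance is Winsorized, and $Q_K$ is the statistic of $\phi^\ddagger$.

If $\mathrm E\rho^2=\infty$, then likewise $w_i=\rho_i/a$ for all $i$ with probability tending to one. By (C.3), $Q_K=Q+o_{\mathrm P}(1)$ and $\max v_i^2/\sum v_i^2\to0$.

If $\mathrm E\rho^2<\infty$, then $\sum\hat Y_i=\sum Y_i-n\hat\theta+O_{\mathrm P}(1)$. Together with (C.2), this gives

$$
\sum_iv_i\hat U_i=\sum_i\{\rho_i-d\varphi(\rho_i)/J\}U_i+o_{\mathrm P}(\sqrt n).
$$

Moreover, $n^{-1}\sum v_i^2\to\mathrm E\{\rho-d\varphi(\rho)/J\}^2$, which is positive because $F$ is continuous. Also $\max|v_i|=o_{\mathrm P}(\sqrt n)$.

In both cases $Q_K$ converges in law to $\chi^2_d$, and Lindeberg's theorem shows that the conditional critical value tends to $\chi^2_{d;1-\alpha}$. This completes (i). Contiguity and Theorem 3.1 give (ii).

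**Step 3: power.** It suffices to treat $\phi_K^0$. Let $g$ be as in Appendix A, and put $g_\infty=G(\infty)\mathrm E|W|$, its limit at infinity. For sufficiently large $R$,

$$
g(Rw)\ge g_\infty w/2\qquad\text{for all }w\in[0,1].
$$

Indeed, $g(Rw)\ge g(\sqrt R)$ for $w\ge R^{-1/2}$, while (A.1) gives $g(Rw)\ge c_\Pi\sqrt R\,w/d$ for smaller $w$.

Take $t_0=2KR^2$, $t\ge t_0$ and $s=s_n(t)$. Then $nh(s/R)\ge2K$. The sum $\sum m(s\rho_i/R)^2$ has variance at most its mean, so it is at least $K$ with probability at least $1-2/K$. On this event, $a\ge R/s$, and hence $s\rho_i\ge Rw_i$.

For such radii, under $\mathrm P_{su}$, the variable $u'\sum w_iU_i$ has conditional mean $\sum w_ig(s\rho_i)\ge g_\infty K/2$ and conditional variance at most $K$. The null critical value for $\|\sum w_iU_i\|$ is at most $(K/\alpha)^{1/2}$. This is at most $g_\infty K/4$ when $K\ge16/(\alpha g_\infty^2)$. Chebyshev's inequality then bounds the type II error by $2/K+16/(g_\infty^2K)$.

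Thus (iii) holds with $C=2+16/(\alpha g_\infty^2)$, the bound being trivial for smaller $K$. ∎
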